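\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\mes}{\operatorname{mes}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{On superdifferentiability of the residual functional\\ of a differential inclusion with a nonsmooth support function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies the integral of the squared distance from the velocity of a trajectory to the right-hand side of a differential inclusion. The right-hand side is a product of convex compact blocks which are locally Lipschitz in the phase variables and whose support functions are semiconvex in these variables. Fominyh proved that this functional is superdifferentiable for certain one-dimensional blocks arising from sliding modes, along trajectories with finitely many sign changes. We consider blocks of any dimension and arbitrary trajectories with a square-summable derivative. We find a condition on the values of the blocks along a trajectory which is necessary and sufficient for the functional to be superdifferentiable there for every right-hand side with these values. Under this condition the superdifferential is written out and the remainder is uniform in the direction. The condition always holds for intervals and solid ellipsoids. For semialgebraic right-hand sides with blocks of dimension at most two, superdifferentiability is proved without this condition. An example shows that the last result fails in dimension three.
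\end{abstract}

\section{Introduction}

A feedback control that switches on a surface in the phase space may force a system to slide along this surface, and such a motion is usually described by a differential inclusion (see \cite{Filippov}, \cite{Utkin}). For example, a linear system with relay controls proportional to $|x|_1=\sum_j|x_j|$ leads to the inclusion
\begin{equation}\label{relay}
\dot x_i\in A_ix+\overline a_i|x|_1[-1,1],\qquad i=\overline{1,n},
\end{equation}
where $A_i$ are the rows of a constant matrix $A$ and $\overline a_i\ge0$. Solutions of an inclusion $\dot x\in F(t,x)$ are the zeros of the residual functional
\begin{equation}\label{phi}
\varphi(x)=\frac12\int_0^T\dist^2\big(\dot x(t),F(t,x(t))\big)\,dt,
\end{equation}
so they may be sought by minimization. For this one needs the differential properties of $\varphi$.

In paper \cite[Theorem 6.1]{F22} Fominyh showed that for inclusion (\ref{relay}) this functional is superdifferentiable at a piecewise smooth trajectory, provided that $[0,T]$ splits into finitely many intervals on each of which every coordinate vanishes or keeps its sign. The superdifferential is expressed through the support function of the right-hand side. In \cite{F24a} the result was carried over to support functions containing maxima of smooth functions. In \cite{F24b} minima were allowed as well, and quasidifferentiability was obtained. In all three theorems $F$ is a product of intervals and a finite partition of $[0,T]$ is assumed. The partition is not the essential restriction: there are general theorems that transfer nonsmooth differential properties from an integrand to the integral (see \cite[Section 2.7]{Clarke}, \cite{Dolgopolik}). These theorems, however, take the properties of the integrand as a hypothesis, and for multidimensional sets it is the integrand that causes the difficulty.

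Indeed, the distance to $F(t,x)$ is a maximum, over unit vectors $\psi$, of an expression containing the support function. In \cite{F22} it is differentiated by a theorem of Danskin type \cite[Section 4.3]{BS}, which needs a \emph{lower} bound on the difference quotients of the support function as $\psi$ varies. For an interval $\psi=\pm1$, and the bound is automatic. In higher dimensions it fails even for support functions that are convex in $x$, since convexity gives only an \emph{upper} bound. That a unique maximizer does not by itself make an optimal value differentiable is known, see \cite{OT}.

This paper determines how far the theorem of \cite{F22} extends. We assume that $F$ is a product of convex compact blocks of arbitrary dimensions, locally Lipschitz in $x$, with support functions semiconvex in $x$ (conditions (A1), (A2) below). This class contains the right-hand sides of \cite{F22} and \cite{F24a}. Semiconvexity of the support function was used in optimal control by Cannarsa and Wolenski \cite{CW}, together with a Lipschitz condition on its gradient in $\psi$; we impose no condition of the second kind. The results are as follows.

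Theorem \ref{th:main} is a criterion. Fix a trajectory in $W^{1,2}$ and the values of the blocks along it. If these values satisfy a roundness condition (R), then for every $F$ of our class with these values the functional is superdifferentiable at the trajectory, the formula of \cite{F22} holds, and the remainder is uniform in the direction. If (R) fails, then for some such $F$ the functional is not even directionally differentiable there.

Theorem \ref{th:planar} shows that for two-dimensional blocks (R) may be replaced by the mere existence of directional derivatives of the distance, although the formula for the superdifferential may then change. Together with two examples this gives exact bounds on the dimensions (Corollary \ref{cor:dim}). The functional is superdifferentiable at all trajectories for all $F$ of our class if and only if the blocks are one-dimensional. The same is true for all semialgebraic $F$ of our class if and only if the blocks have dimension at most two.

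Two ideas are borrowed from other fields. Condition (R) is a sign-reversed and time-averaged analogue of the condition dual to $\Delta_2$ in the theory of Orlicz spaces \cite{KR}. The last step in the proof of Lemma \ref{lem:planar} was suggested by the theorem of Kirchheim and Kristensen \cite{KK} on homogeneous functions that are convex along a cone of directions. No result of these two works is used in the proofs.

\section{Basic definitions and notations}

We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, $e_j$ for the standard basis vectors and $\mes$ for the Lebesgue measure. The support function of a set $K$ is $c(K,\psi)=\sup_{v\in K}\langle v,\psi\rangle$. All convex compact sets are nonempty, and distances between them are Hausdorff distances. The space of trajectories is $X=W^{1,2}([0,T];\R^n)$ with the norm $\|\cdot\|$; recall that $\|g\|_\infty\le\mathrm{const}\,\|g\|$. Measurability of marginal functions and existence of measurable selections are used as in \cite[Chapter 8]{AF}.

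\begin{definition}
A Lipschitz function $u$ on a ball is \emph{semiconvex} with a modulus $\omega$, where $\omega$ is nondecreasing and $\omega(0+)=0$, if for all points $y,y'$ of the ball and all $\theta\in[0,1]$
\begin{equation}\label{sc}
u((1-\theta)y+\theta y')\le(1-\theta)u(y)+\theta u(y')+\theta(1-\theta)|y-y'|\,\omega(|y-y'|).
\end{equation}
\end{definition}

Convex functions and maxima of finitely many continuously differentiable functions are semiconvex (see \cite{CS}). Taking $y'=y+\beta d$ and $\theta=\alpha/\beta$, we get
\begin{equation}\label{quot}
\frac{u(y+\alpha d)-u(y)}{\alpha}\le\frac{u(y+\beta d)-u(y)}{\beta}+|d|\,\omega(\beta|d|),\qquad0<\alpha\le\beta .
\end{equation}
Hence the directional derivative $u'(y;d)$ exists at interior points, and by (\ref{sc}) it is sublinear in $d$. It is therefore the support function of a convex compact set, denoted by $\partial u(y)$.

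\begin{definition}
A functional $\varphi$ is \emph{superdifferentiable} at $x\in X$ if there is a convex weakly compact set $\overline\partial\varphi(x)\subset X^*$ such that
$$
\varphi'(x;g):=\lim_{\alpha\downarrow0}\frac{\varphi(x+\alpha g)-\varphi(x)}{\alpha}=\min_{\ell\in\overline\partial\varphi(x)}\ell(g)\qquad\text{for all }g\in X.
$$
It is \emph{strongly superdifferentiable} at $x$ if, moreover, $\varphi(x+g)=\varphi(x)+\varphi'(x;g)+o(\|g\|)$.
\end{definition}

\begin{remark}
In \cite{F22} the trajectories carry the $L^2$ norm. The elements of the superdifferential involve $\dot g$ and need not be continuous in that norm, so we use the norm of $W^{1,2}$. We also keep the factor $1/2$ in (\ref{phi}), which is dropped in Section 6 of \cite{F22}.
\end{remark}

\section{Statement of the problem}

Let $n=n_1+\dots+n_r$, and write $x_i\in\R^{n_i}$ for the blocks of a vector $x\in\R^n$. Consider the inclusion
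$$
\dot x\in F(t,x)=F_1(t,x)\times\dots\times F_r(t,x),\qquad t\in[0,T],
$$
where the sets $F_i(t,x)\subset\R^{n_i}$ are convex and compact. The case $r=1$ is that of a general convex-valued mapping. We make two assumptions.

\begin{itemize}
\item[(A1)] The mappings $F_i$ are measurable in $t$. For each ball in $\R^n$ there is $L\in L^2[0,T]$ such that, for a.e.\ $t$, the mapping $F_i(t,\cdot)$ is $L(t)$-Lipschitz on this ball and $F_i(t,0)\subset L(t)\B$.
\item[(A2)] For a.e.\ $t$ and each ball in $\R^n$, the functions $c(F_i(t,\cdot),\psi)$, $|\psi|=1$, are semiconvex on this ball with a common modulus, which may depend on $t$.
\end{itemize}

Put $h_i(t,x,z)=\dist(z,F_i(t,x))$. Then
$$
\varphi(x)=\frac12\sum_{i=1}^r\int_0^Th_i^2(t,x(t),\dot x_i(t))\,dt,
$$
and this is finite on $X$ by (A1).

Fix $x\in X$. Let $K_i(t)=F_i(t,x(t))$, let $p_i(t)$ be the projection of $\dot x_i(t)$ onto $K_i(t)$, and put $\psi_i=\dot x_i-p_i\in L^2$. We look for a superdifferential of the form
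\begin{equation}\label{super}
\overline\partial\varphi(x)=\Big\{g\mapsto\int_0^T\Big(\sum_{i=1}^r\langle\psi_i,\dot g_i\rangle-\langle w,g\rangle\Big)dt\ \Big|\ w\text{ is measurable},\ w(t)\in\sum_{i=1}^rW_i(t)\text{ a.e.}\Big\}
\end{equation}
with convex compact sets $W_i(t)\subset\R^n$. The formula of \cite{F22} corresponds to the choice
\begin{equation}\label{W}
W_i(t)=\partial\big[c(F_i(t,\cdot),\psi_i(t))\big](x(t)).
\end{equation}
The problem is to find when $\varphi$ is superdifferentiable at $x$ and when (\ref{super}), (\ref{W}) hold.

\section{Reduction to a finite-dimensional problem}

Fix $i$ and a time $t$ at which (A1), (A2) hold, and omit them from the notation. Let $L$ correspond to the ball of radius $\|x\|_\infty+1$. For $y\in\R^n$, $|y|\le1$, and $\eta\in\R^{n_i}$ put
\begin{gather*}
Q(y)=F_i(t,x(t)+y)-p,\qquad\Phi(y,\eta)=c(Q(y),\psi+\eta)+\tfrac12|\eta|^2,\qquad f(\eta)=\Phi(0,\eta),\\
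G(y)=\tfrac12h_i^2(t,x(t),\dot x_i(t))-\tfrac12h_i^2(t,x(t)+y,\dot x_i(t)).
\end{gather*}
We have $0\in Q(0)$ and $c(Q(0),\psi)=0$. Thus $f$ is convex, $f(0)=0$ and $f(\eta)\ge\frac12|\eta|^2$. Further,
\begin{equation}\label{dual}
G(y)=\max_{v\in Q(y)}\big\{\langle\psi,v\rangle-\tfrac12|v|^2\big\}=\min_\eta\Phi(y,\eta).
\end{equation}
Indeed, the first equality is the definition of the distance. For $v\in Q(y)$ one has
$$
\Phi(y,\eta)\ge\langle\psi+\eta,v\rangle+\tfrac12|\eta|^2\ge\langle\psi,v\rangle-\tfrac12|v|^2,
$$
with equalities when $v$ is the projection of $\psi$ onto $Q(y)$ and $\eta=-v$. Denote this minimizer by $\eta(y)$. Then $|\psi+\eta(y)|=\dist(\psi,Q(y))\le|\psi|+L$.

Put $C=1+2L|\psi|+L^2$; as a function of $t$ it is summable. The function $G$ is $C$-Lipschitz. Since $G(y)\le\Phi(y,0)\le L|\psi||y|$, we also have
\begin{equation}\label{eta}
\tfrac12|\eta(y)|^2\le f(\eta(y))\le G(y)+L|y|\,|\psi+\eta(y)|\le C|y|.
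\end{equation}

Let $\kappa(d)=\lim_{\alpha\downarrow0}\Phi(\alpha d,0)/\alpha$. This is the support function of set (\ref{W}), and by (\ref{dual})
\begin{equation}\label{upper}
G(\alpha d)\le\alpha\kappa(d)+o(\alpha).
\end{equation}
The next lemma turns the upper bound supplied by semiconvexity into a lower bound, by reflecting $\eta$ through the origin.

\begin{lemma}\label{lem:refl}
Let $\lambda>0$, $d\in\R^n$, and let $\eta_\alpha\to0$ as $\alpha\downarrow0$. Then
$$
\lambda\big(\alpha\kappa(d)-\Phi(\alpha d,\eta_\alpha)\big)\le f(-\lambda\eta_\alpha)+o(\alpha).
$$
\end{lemma}

\begin{proof}
Apply (\ref{quot}) to $\Phi(\cdot,-\lambda\eta_\alpha)$ with a fixed small $\beta$. Letting $\alpha\downarrow0$ and then $\beta\downarrow0$, we obtain
$$
\Phi(\alpha d,-\lambda\eta_\alpha)\le f(-\lambda\eta_\alpha)+\alpha\kappa(d)+o(\alpha).
$$
Convexity in $\eta$ gives $(1+\lambda)\Phi(\alpha d,0)\le\lambda\Phi(\alpha d,\eta_\alpha)+\Phi(\alpha d,-\lambda\eta_\alpha)$. The left-hand side equals $(1+\lambda)\alpha\kappa(d)+o(\alpha)$, and the assertion follows.
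\end{proof}

We now restore $i$ and $t$ and pass to the functional.

\begin{lemma}\label{lem:int}
Under (A1), as $\|g\|\to0$,
\begin{equation}\label{split}
\varphi(x+g)=\varphi(x)+\sum_{i=1}^r\int_0^T\big(\langle\psi_i,\dot g_i\rangle-G_i(t,g(t))\big)\,dt+O(\|g\|^{3/2}).
\end{equation}
Suppose in addition that for all $i$ and $d$ the quotients $G_i(t,\alpha d)/\alpha$ converge in measure, as $\alpha\downarrow0$, to $c(W_i(t),d)$, where the sets $W_i(t)$ are convex and compact. Then $\varphi$ is strongly superdifferentiable at $x$ and (\ref{super}) holds.
\end{lemma}

\begin{proof}
The function $z\mapsto\frac12h_i^2(t,x(t)+g(t),z)$ has a $1$-Lipschitz gradient, which at $z=\dot x_i(t)$ equals $\psi_i(t)+\eta_i(t,g(t))$. So the error in (\ref{split}) is at most
$$
\sum_i\int_0^T\big(|\eta_i(t,g(t))||\dot g_i|+\tfrac12|\dot g_i|^2\big)dt.
$$
By (\ref{eta}), $\int_0^T|\eta_i(t,g(t))|^2dt\le2\|C_i\|_{L^1}\|g\|_\infty$. This proves (\ref{split}).

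The quotients $G_i(t,\alpha d)/\alpha$ and their limits are $C_i(t)$-Lipschitz in $d\in\B$ and vanish at $d=0$. For each $d\in\B$ they converge in $L^1$ by dominated convergence. Using finite nets in $\B$, we get
$$
\int_0^T\sup_{|d|\le1}\big|G_i(t,\alpha d)/\alpha-c(W_i(t),d)\big|\,dt\to0 .
$$
With $\alpha=\|g\|_\infty$ this shows that $G_i(t,g(t))$ in (\ref{split}) may be replaced by $c(W_i(t),g(t))$, at the cost of $o(\|g\|)$.

Put $W=\sum_iW_i$. By measurable selection, $\int_0^Tc(W(t),g(t))dt$ is the maximum of $\int_0^T\langle w,g\rangle dt$ over the measurable selections $w$ of $W$. These selections form a closed convex subset of $L^1$ with a summable majorant, which is weakly compact by the Dunford--Pettis theorem. Set (\ref{super}) is its image under a continuous affine map, so it is convex and weakly compact in $X^*$.
\end{proof}

\section{Necessary and sufficient conditions for superdifferentiability of the functional $\varphi(x)$}

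The function
$$
f_i(t,\eta)=c\big(K_i(t)-p_i(t),\psi_i(t)+\eta\big)+\tfrac12|\eta|^2
$$
depends only on the set $K_i(t)$ and the point $\dot x_i(t)$. For $\alpha,\lambda>0$ put
$$
\mu_i(t,\alpha,\lambda)=\frac1{\lambda\alpha}\max\big\{f_i(t,-\lambda\eta)\ \big|\ f_i(t,\eta)\le\alpha\big\}\quad\text{if }\psi_i(t)\ne0,
$$
and $\mu_i(t,\alpha,\lambda)=0$ if $\psi_i(t)=0$. This quantity is measurable in $t$ and, by convexity, nondecreasing in $\lambda$.

\begin{definition}
The $i$-th block is \emph{round along $x$} if
\begin{equation}\tag{R}
\lim_{\lambda\downarrow0}\ \limsup_{\alpha\downarrow0}\int_0^T\min\{1,\mu_i(t,\alpha,\lambda)\}\,dt=0 .
\end{equation}
\end{definition}

Roughly speaking, (R) says that $f_i$ decays at the origin faster than linearly, and at comparable rates in opposite directions. Sufficient conditions are given in Proposition \ref{prop:round}.

\begin{theorem}\label{th:main}
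Let $x\in X$, and let $K_i(t)\subset\R^{n_i}$, $i=\overline{1,r}$, be measurable families of convex compact sets bounded by a square-summable function. Let $\mathcal F$ be the class of all mappings $F$ that satisfy (A1), (A2) and $F_i(t,x(t))=K_i(t)$ a.e. The following statements are equivalent.
\begin{itemize}
\item[a)] Every block is round along $x$.
\item[b)] For every $F\in\mathcal F$ the functional $\varphi$ is strongly superdifferentiable at $x$, and its superdifferential is given by (\ref{super}), (\ref{W}).
\item[c)] For every $F\in\mathcal F$ the derivative $\varphi'(x;g)$ exists for all $g\in X$.
\end{itemize}
If a) fails, then c) fails for a mapping $F$ whose support function is convex and globally Lipschitz in the phase variables, and for a smooth direction $g$ that vanishes near $0$ and $T$.
\end{theorem}

\begin{proof}
Clearly b) implies c).

\smallskip
\emph{Let us prove that a) implies b).} Fix $i$ and $d\in\B$. By Lemma \ref{lem:int} it suffices to show that
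$$
D(t,\alpha):=|\kappa(t,d)-G(t,\alpha d)/\alpha|\to0\quad\text{in measure}.
$$
If $\psi(t)=0$, then $\kappa=0$ and $|G(y)|\le\frac12L^2|y|^2$, so $D(t,\alpha)\to0$. Let $\psi(t)\ne0$ and $\eta_\alpha=\eta(\alpha d)$. By (\ref{eta}) and convexity, $f(\eta_\alpha/C)\le\alpha$. Hence $f(-\lambda\eta_\alpha/C)\le\lambda\alpha\mu(t,\alpha,\lambda)$. Lemma \ref{lem:refl}, with $\lambda/C$ in place of $\lambda$, and (\ref{upper}) now give
$$
D(t,\alpha)\le C(t)\mu(t,\alpha,\lambda)+o(1),\qquad\alpha\downarrow0,
$$
for each $\lambda>0$ and a.e.\ $t$. Therefore, for every $N\ge1$,
$$
\limsup_{\alpha\downarrow0}\int_0^T\min\{1,D\}\,dt\le\mes\{C>N\}+N\limsup_{\alpha\downarrow0}\int_0^T\min\{1,\mu(t,\alpha,\lambda)\}\,dt .
$$
It remains to let $\lambda\downarrow0$ and then $N\to\infty$.

\smallskip
\emph{Let us prove that c) implies a).} Suppose that (R) fails for some block, and omit its index. For the other blocks put $F_j(t,y)=K_j(t)$.

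\emph{1) Choice of scales.} Since $\mu$ is monotone in $\lambda$, there is $\varepsilon\in(0,\frac12]$ such that, for every $\lambda>0$, one has $\mes\{\mu(\cdot,\alpha,\lambda)>2\varepsilon\}>2\varepsilon$ for some arbitrarily small $\alpha$. Take $N$ so large that the set
$$
S=\{t\in[1/N,T-1/N]\ |\ |\psi(t)|\ge1/N,\ \operatorname{diam}K(t)\le N\}
$$
satisfies $\mes(\{\psi\ne0\}\setminus S)<\varepsilon$. Put $\lambda_k=\varepsilon2^{-k-1}$, $k\ge1$. Choose $\alpha_k>0$ so that $\alpha_1\le\frac12$, $\alpha_{k+1}\le\alpha_k^4$, and
$$
E_k=\{t\in S\ |\ \mu(t,\alpha_k,\lambda_k)>2\varepsilon\}\quad\text{has measure at least }\varepsilon .
$$

Write $P_0=K(t)-p(t)$. For $t\in E_k$ select measurably $\eta_k$ with $f(\eta_k)\le\alpha_k$ and $f(-\lambda_k\eta_k)>2\varepsilon\lambda_k\alpha_k$. As $\frac12\lambda_k^2|\eta_k|^2\le\varepsilon\lambda_k\alpha_k$, there is a measurable $v\in P_0$ with
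$$
\langle\psi,v\rangle+\lambda_k\beta>\varepsilon\lambda_k\alpha_k,\qquad\text{where }\beta=-\langle\eta_k,v\rangle .
$$
Since $\langle\psi,v\rangle\le0$, it follows that $\beta>\varepsilon\alpha_k$ and $-\langle\psi,v\rangle\le\lambda_k\beta$. So the point $v_k=(\varepsilon\alpha_k/\beta)v$ belongs to $P_0$, and
\begin{equation}\label{vk}
\langle\eta_k,v_k\rangle=-\varepsilon\alpha_k,\qquad0\le-\langle\psi,v_k\rangle\le\lambda_k\alpha_k .
\end{equation}
For $t\in S\setminus E_k$ put $v_k=0$.

\emph{2) Construction of the mapping.} For $t\in S$ define
$$
\theta_k=\frac{\alpha_{k+1}}{\alpha_k+\alpha_{k+1}},\qquad V_1=\frac{\alpha_1\psi}{|\psi|^2},\qquad V_{k+1}=(1-\theta_k)v_{k+1}+\theta_kV_k .
$$
Then $|V_k|\le N$. The numbers $a_k=\langle\psi,V_k\rangle/\alpha_k$ satisfy $a_1=1$ and
$$
a_{k+1}=(1-\theta_k)\big(a_k+\langle\psi,v_{k+1}\rangle/\alpha_{k+1}\big).
$$
We have $\sum_k(\theta_k+\lambda_k)\le\frac12$. By induction and (\ref{vk}), $\frac12\le a_k\le1$ and $0\le a_k-a_{k+1}\le\theta_k+\lambda_{k+1}$. Hence $a_k$ converges uniformly on $S$ to a function $a(t)\in[\frac12,1]$.

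Put $P_k=\co(P_0\cup\{V_k\})$ and $\tau_k=\sum_{j\ge k}\alpha_j$. Define sets $P(s)$, $s\in\R$, by
$$
P(s)=\begin{cases}
P_0,&s\le0,\\
(1-\theta)P_{k+1}+\theta P_k,&s=\tau_{k+1}+\theta\alpha_k,\ \theta\in[0,1],\\
P_1+(s-\tau_1)(2N/\alpha_1)\B,&s\ge\tau_1 .
\end{cases}
$$
For a unit vector $\xi$, the function $s\mapsto c(P(s),\xi)$ is piecewise affine on $(0,\infty)$. It is convex at the node $\tau_{k+1}$, because
$$
\tau_{k+1}=(1-\theta_k)\tau_{k+2}+\theta_k\tau_k,\qquad P_{k+1}\subset(1-\theta_k)P_{k+2}+\theta_kP_k .
$$
It is convex at $\tau_1$, because $P_1,P_2\subset N\B$. Finally, $P(s)\supset P_0$ and $P(s)\to P_0$ as $s\downarrow0$, since $\dist(V_{k+1},P_0)\le\theta_kN$. So this function is convex on $\R$, with slopes in $[0,2N/\alpha_1]$. Consequently the block
$$
F(t,y)=p(t)+P\big(\langle e_1,y-x(t)\rangle\big)\quad(t\in S),\qquad F(t,y)=K(t)\quad(t\notin S)
$$
gives a mapping of the class $\mathcal F$.

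Let $g$ be smooth, equal to $e_1$ on $S$, and zero near $0$ and $T$. By (\ref{split}), $\varphi'(x;g)$ exists only if
$$
J(s)=\frac1s\int_SG(t,se_1)\,dt
$$
has a limit as $s\downarrow0$. We show that it does not.

\emph{3) The values $s=\tau_k$.} Taking $\eta=0$ in (\ref{dual}), we get $G(t,\tau_ke_1)\le a_k\alpha_k$ on $S$. On $E_k$ we take $\eta=\frac\varepsilon2\eta_k$ instead. By (\ref{vk}), the bound $|\eta_k|\le\sqrt{2\alpha_k}$ and the bound $\sqrt{\alpha_k}\le\alpha_{k-1}^2$,
$$
\langle\eta_k,V_k\rangle\le-(1-\theta_{k-1})\varepsilon\alpha_k+\frac{\alpha_k}{\alpha_{k-1}}N\sqrt{2\alpha_k}=-\varepsilon\alpha_k+o(\alpha_k).
$$
Hence, uniformly on $E_k$,
\begin{align*}
G(t,\tau_ke_1)&\le\max\Big\{f\big(\tfrac\varepsilon2\eta_k\big),\ \big\langle\psi+\tfrac\varepsilon2\eta_k,V_k\big\rangle+\tfrac{\varepsilon^2}8|\eta_k|^2\Big\}\\
&\le\alpha_k\max\Big\{\tfrac\varepsilon2,\ a-\tfrac{\varepsilon^2}4+o(1)\Big\}=\alpha_k\Big(a-\tfrac{\varepsilon^2}4+o(1)\Big).
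\end{align*}
As $\tau_k/\alpha_k\to1$, we obtain $\limsup_kJ(\tau_k)\le\int_Sa\,dt-\varepsilon^3/4$.

\emph{4) The values $s_k=\tau_{k+1}+\alpha_k^3$.} Since $0\in P_{k+1}$, the set $P(s_k)$ contains $\alpha_k^2V_k$. The first equality in (\ref{dual}) gives
$$
G(t,s_ke_1)\ge a_k\alpha_k^3-\tfrac12N^2\alpha_k^4 .
$$
As $s_k/\alpha_k^3\to1$, we obtain $\liminf_kJ(s_k)\ge\int_Sa\,dt$. Thus $J$ has no limit, and the theorem is proved.
\end{proof}

\begin{remark}
The necessity concerns the whole class $\mathcal F$. A particular mapping may yield a superdifferentiable functional although (R) fails; a mapping independent of the phase variables is an example.
\end{remark}

\begin{proposition}\label{prop:round}
The $i$-th block is round along $x$ if, for a.e.\ $t$ with $\psi_i(t)\ne0$, one of the following holds.
\begin{itemize}
\item[i)] The set $K_i(t)$ lies in a Euclidean ball whose boundary passes through $p_i(t)$ with the outer normal $\psi_i(t)$. This is always so for intervals in $\R$ and for solid ellipsoids.
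\item[ii)] The function $c(K_i(t),\cdot)$ has a second-order Taylor expansion at $\psi_i(t)$.
\item[iii)] The set $K_i(t)$ is a ball of an $\ell^s$ norm, $1<s<\infty$.
\end{itemize}
No uniformity in $t$ is required.
\end{proposition}

\begin{proof}
In case i), with $R$ the radius of the ball,
$$
c(K-p,\psi+\eta)\le R\big(|\psi+\eta|-\langle\psi,\psi+\eta\rangle/|\psi|\big)\le R|\eta|^2/(2|\psi|).
$$
In case ii) the gradient of $c(K,\cdot)$ at $\psi$ is $p$, so again $c(K-p,\psi+\eta)=O(|\eta|^2)$. In both cases $f(\eta)$ is comparable with $|\eta|^2$ near zero.

In case iii) the support function is, up to a linear term and a factor, the $\ell^{s'}$ norm, where $1/s+1/s'=1$. This norm is smooth in the coordinates in which $\psi$ does not vanish. Hence $f(\eta)$ is comparable near zero with $|\eta|^2+\sum|\eta_j|^{s'}$, the sum being taken over the coordinates in which $\psi$ vanishes.

In all cases there are $M(t)$ and $\gamma(t)>0$ such that $\limsup_{\alpha\downarrow0}\mu(t,\alpha,\lambda)\le M(t)\lambda^{\gamma(t)}$ for $\lambda\le1$. Now (R) follows from Fatou's lemma and dominated convergence.
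\end{proof}

\begin{remark}
Even under i), the lower bound needed for the approach of \cite{F22} may fail. For $F(y)=\co\big(2\B\cup(\B+(1+y_1)e_2)\big)\subset\R^2$ the set $F(0)$ is a disc. The derivative of $c(F(\cdot),\psi)$ at zero in the direction $e_1$ equals $1$ for $\psi=e_2$, and equals $0$ for every other unit vector $\psi$.
\end{remark}

The theorem of \cite{F22} corresponds to $n_1=\dots=n_r=1$ and takes the following form.

\begin{corollary}
For inclusion (\ref{relay}) the functional $\varphi$ is strongly superdifferentiable at every $x\in X$. Put
$$
\psi_i=\sign(\dot x_i-A_ix)\max\{0,|\dot x_i-A_ix|-\overline a_i|x|_1\},\qquad\beta=\sum_i\overline a_i|\psi_i| .
$$
Then, with $\psi=(\psi_1,\dots,\psi_n)$,
$$
\varphi'(x;g)=\int_0^T\Big(\langle\psi,\dot g-Ag\rangle-\beta\sum_{j:\,x_j(t)\ne0}g_j\sign x_j-\beta\sum_{j:\,x_j(t)=0}|g_j|\Big)dt .
$$
The functional is G\^ateaux differentiable at $x$ if and only if $\beta=0$ a.e.\ on the set where some coordinate of $x$ vanishes. In that case it is Fr\'echet differentiable at $x$.
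\end{corollary}

\begin{proof}
Here $c(F_i(y),\psi_i)=\psi_iA_iy+\overline a_i|\psi_i||y|_1$ is convex in $y$, so Theorem \ref{th:main} and Proposition \ref{prop:round} apply. The derivative is linear in $g$ exactly when the last sum contributes nothing to the integral. This is the stated condition, as one sees by taking $g=\pm(1,\dots,1)$.
\end{proof}

\section{Differential properties of the functional $\varphi(x)$ in the case of planar blocks}

Condition (R) fails, for instance, when $\dot x_i(t)$ lies outside a polygon $K_i(t)$ and projects into the interior of one of its sides, for $t$ in a set of positive measure. In the plane, however, the only obstacle to superdifferentiability is that a directional derivative may not exist. We again fix $i$ and $t$ and use the notation of Section 4.

\begin{lemma}\label{lem:planar}
Let $n_i=2$, and suppose that $q(d)=\lim_{\alpha\downarrow0}G(\alpha d)/\alpha$ exists for all $d\in\R^n$. Then $q$ is convex.
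\end{lemma}

\begin{proof}
If $\psi=0$, then $q=0$. Let $\psi\ne0$. As $G$ is Lipschitz, so is $q$, and $G(y)=q(y)+o(|y|)$.

We first reduce $\eta$ to a scalar. For small $y$ write $\psi+\eta(y)=(1+s)(\psi+\widetilde\eta)$ with $\widetilde\eta\perp\psi$. By (\ref{eta}), $s=O(|y|^{1/2})$, and therefore
$$
\Phi(y,\widetilde\eta)\le\frac{G(y)-\frac12|\eta(y)|^2}{1+s}+\frac{|\eta(y)|^2}{2(1+s)^2}=G(y)+O(|y|^{3/2}).
$$
So we restrict $\Phi(y,\cdot)$ and $f$ to the line $\psi^\perp$, which we identify with $\R$. Let $u(y)$ be the unique minimizer of $\Phi(y,\cdot)$ on this line. It satisfies $\frac12u^2\le f(u)\le L|y|(2|\psi|+|u|)$. Hence $u(\cdot)$ is bounded and continuous, $u(0)=0$, and, after enlarging $C$,
\begin{equation}\label{scalar}
f(u(y))\le C|y|,\qquad\Phi(y,u(y))=q(y)+o(|y|).
\end{equation}

Suppose that $q$ is not convex. Then on some segment in $\B$ the difference between $q$ and its chord has a positive maximum. Let $d_0$ be the last point of the segment at which this maximum is attained. For a sufficiently short vector $e$ parallel to the segment we have
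\begin{equation}\label{nonconv}
2q(d_0)>q(d_0+se)+q(d_0-se),\qquad0<s\le1 .
\end{equation}
Put $d_\pm=d_0\pm e$ and $4\delta=2q(d_0)-q(d_+)-q(d_-)>0$.

\smallskip
\emph{1) The signs of the minimizers.} For small $\alpha_0$ the open sets
$$
U_\pm=\{u\in(-1,1)\ |\ \Phi(\alpha d_\pm,u)<\alpha(q(d_\pm)+\delta)\text{ for some }\alpha\in(0,\alpha_0)\}
$$
are disjoint. Indeed, let $u$ belong to $U_+$ with the parameter $\alpha$ and to $U_-$ with the parameter $\beta$. Put $\theta=\alpha/(\alpha+\beta)$ and $\gamma=\alpha\beta/(\alpha+\beta)$. Then
$$
(1-\theta)\alpha d_++\theta\beta d_-=2\gamma d_0,\qquad\theta(1-\theta)|\alpha d_+-\beta d_-|\le\gamma .
$$
By (\ref{scalar}) and (\ref{sc}),
$$
\gamma\big(2q(d_0)-o(1)\big)\le\Phi(2\gamma d_0,u)\le\gamma\big(2q(d_0)-2\delta+o(1)\big),
$$
where $o(1)\to0$ uniformly as $\alpha_0\downarrow0$. This is impossible for small $\alpha_0$.

The continuous functions $u_\pm(\alpha)=u(\alpha d_\pm)$ tend to zero as $\alpha\downarrow0$, and take values in $U_\pm$ for small $\alpha$. As $U_+$ and $U_-$ are open and disjoint, neither of them contains zero. This has two consequences. First,
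\begin{equation}\label{gap}
\kappa(d_\pm)\ge q(d_\pm)+\delta .
\end{equation}
Second, each of the functions $u_\pm$ has a constant nonzero sign for small $\alpha$. These signs are opposite, since otherwise the ranges of the two functions would intersect.

Thus, for every small $\alpha$, the function $u$ vanishes at $\alpha d$ for some $d\in[d_-,d_+]$. By (\ref{scalar}), $\kappa=q$ at any limit point of these vectors $d$. In view of (\ref{nonconv}) the same argument applies to $se$ in place of $e$. Letting $s\downarrow0$, we conclude that
\begin{equation}\label{touch}
\kappa(d_0)=q(d_0).
\end{equation}

\smallskip
\emph{2) Passage to a limit function.} We have $f(u_\pm(\alpha))\le C\alpha$. By Lemma \ref{lem:refl}, (\ref{scalar}) and (\ref{gap}),
\begin{equation}\label{lin}
\liminf_{\alpha\downarrow0}f(-\lambda u_\pm(\alpha))/\alpha\ge\lambda\delta\qquad\text{for every }\lambda>0 .
\end{equation}
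Fix $\Lambda>\max\{1,C/\delta\}$. For small $\alpha$ we get $f(-\Lambda u_\pm)>f(u_\mp)$. The two arguments here have the same sign, and $f$ is monotone on each half-line, so $|u_\mp|\le\Lambda|u_\pm|$.

Let $\sigma(\alpha)=\min\{|u_+(\alpha)|,|u_-(\alpha)|\}$. Then $f(\pm\sigma(\alpha))\le C\alpha$. By (\ref{lin}) with $\lambda=1/(k\Lambda)$, we can choose $\alpha_k\downarrow0$ so that
$$
f(\pm\sigma(\alpha_k)/k)\ge b\,\alpha_k/k,\qquad b=\delta/(2\Lambda).
$$
Consider the functions
$$
\Psi_k(y,u)=\frac k{\alpha_k}\Phi\Big(\frac{\alpha_k}ky,\frac{\sigma(\alpha_k)}ku\Big).
$$
By convexity, $0\le\Psi_k(0,u)\le C|u|$ for $|u|\le k$, and $\Psi_k(0,u)\ge b|u|$ for $|u|\ge1$. On any bounded set and for large $k$, these functions are convex in $u$ and Lipschitz in $y$ with the constant $L'=L(|\psi|+1)$. Hence a subsequence converges locally uniformly to a function $\Psi$ on $\R^n\times\R$.

The function $\Psi$ is convex in $u$. It is convex in $y$, because the last term of (\ref{sc}) disappears under the scaling. It is $L'$-Lipschitz in $y$. It is $C$-Lipschitz in $u$, being convex in $u$ and bounded above by $L'|y|+C|u|$. Also $\Psi(y,0)=\kappa(y)$.

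By (\ref{scalar}), the minimum of $\Psi_k(y,\cdot)$ tends to $q(y)$, and the minimizer $u$ satisfies $\Psi_k(0,u)\le C|y|$. Consequently
\begin{equation}\label{min}
\min_u\Psi(y,u)=q(y),\quad\text{and the minimum is attained at a point with }|u|\le1+C|y|/b .
\end{equation}

\smallskip
\emph{3) The contradiction.} For fixed $\xi,u\in\R$ the function
$$
a\mapsto\Psi(ad_0+\xi e,u)-aq(d_0)
$$
is convex. By (\ref{touch}) and the Lipschitz bounds, it is bounded on $[0,\infty)$. So it is nonincreasing and has a finite limit $\Theta(\xi,u)$ as $a\to+\infty$. The function $\Theta$ is Lipschitz and convex in each variable. By (\ref{min}), $\Theta(0,u)\ge0$. Taking $a=\xi>0$ and using (\ref{min}) at the points $\xi d_\pm$, we find $w_\pm=w_\pm(\xi)$ such that
$$
\Theta(\pm\xi,w_\pm)\le\xi\big(q(d_\pm)-q(d_0)\big),\qquad|w_\pm|\le1+C\xi/b .
$$

Let $\rho(w)=\lim_{\xi\to+\infty}\Theta(0,\xi w)/\xi$. This function is nonnegative and linear on each half-line. The convex functions $\Theta(\xi,\cdot)$ differ from each other by bounded functions, so $\rho$ is their common recession function. Thus $\Theta(\xi,u+w)\le\Theta(\xi,u)+\rho(w)$. For every $w\in\R$ we obtain
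$$
2\Theta(0,\xi w)\le\Theta(\xi,\xi w)+\Theta(-\xi,\xi w)\le-4\delta\xi+\rho(\xi w-w_+)+\rho(\xi w-w_-).
$$
Divide by $\xi$, and let $\xi\to+\infty$ along a sequence on which $w_\pm/\xi$ converge to some numbers $b_\pm$. This gives
$$
2\rho(w)\le-4\delta+\rho(w-b_+)+\rho(w-b_-).
$$
Take $w$ of large absolute value and of the same sign as $b_++b_-$ (of either sign if this sum is zero). The inequality becomes $\rho(b_++b_-)\le-4\delta$, which contradicts $\rho\ge0$.
\end{proof}

\begin{theorem}\label{th:planar}
Let (A1), (A2) hold and let $x\in X$. Suppose that for each $i$ either the $i$-th block is round along $x$, or $n_i=2$ and the function $h_i^2(t,\cdot,\dot x_i(t))$ is directionally differentiable at $x(t)$ for a.e.\ $t$. Then $\varphi$ is strongly superdifferentiable at $x$, and (\ref{super}) holds. For round blocks $W_i(t)$ is set (\ref{W}). For the other blocks it is the subset of (\ref{W}) whose support function is the directional derivative of $-\frac12h_i^2(t,\cdot,\dot x_i(t))$ at $x(t)$.

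In particular, if all $n_i\le2$ and the mappings $F_i(t,\cdot)$ have semialgebraic graphs for a.e.\ $t$, then $\varphi$ is strongly superdifferentiable at every $x\in X$.
\end{theorem}

\begin{proof}
For round blocks the hypothesis of Lemma \ref{lem:int} was verified in the proof of Theorem \ref{th:main}. For the other blocks the quotients $G_i(t,\alpha d)/\alpha$ converge a.e. Their limit is positively homogeneous in $d$, and convex by Lemma \ref{lem:planar}. So it is the support function of a convex compact set, which lies in set (\ref{W}) by (\ref{upper}). Now Lemma \ref{lem:int} applies.

If $F_i(t,\cdot)$ is semialgebraic, then $\alpha\mapsto G_i(t,\alpha d)/\alpha$ is a bounded semialgebraic function of one variable. Such a function is monotone near zero \cite{vdD} and so has a limit. One-dimensional blocks are round by Proposition \ref{prop:round}.
\end{proof}

\begin{remark}
The subset may be proper. Take $F(y)=\{(v,y_1v-1)\ |\ |v|\le1\}\subset\R^2$ and $x\equiv0$. Then $G(y)=O(|y|^2)$, so $W(t)=\{0\}$, whereas set (\ref{W}) is $[-1,1]\times\{0\}$.
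\end{remark}

\section{Mappings for which the functional $\varphi(x)$ is not superdifferentiable}

Let $r=1$ and $n=k+1$, and write $y'=(y_1,\dots,y_k)$. Let $a$ be a continuous function on $\R^k$ with $a(0)=0$. Suppose that outside the origin it is positive and twice continuously differentiable, and that
\begin{equation}\label{small}
|\nabla a|\le\tfrac14,\qquad a\,\|\nabla^2a\|\le\tfrac18 .
\end{equation}
Consider the Lipschitz mapping with convex compact values
\begin{equation}\label{lens}
F(y)=\big\{(v,w-1)\in\R^k\times\R\ \big|\ |v|\le1,\ |w-\langle y',v\rangle|\le a(y')(1-|v|^2)\big\}.
\end{equation}

Let us check that its support function is convex in $y$. By homogeneity and continuity it suffices to consider $\psi=(\eta,\pm1)$. With $\xi=\eta\pm y'$, the support function equals, up to a constant,
$$
H=\max_{|v|\le1}\big\{\langle\xi,v\rangle+a(1-|v|^2)\big\}=\begin{cases}a+|\xi|^2/(4a),&|\xi|<2a,\\|\xi|,&|\xi|\ge2a.\end{cases}
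$$
Restrict $H$ to a line in $\R^k$ with a unit direction vector $e$, and denote derivatives along this line by dots. On the open set $\{|\xi|<2a\}$ put $v=\xi/(2a)$. By (\ref{small}),
$$
\ddot H=\ddot a\,(1-|v|^2)+\frac{|\pm e-2\dot av|^2}{2a}\ge-\frac1{8a}+\frac1{8a}=0 .
$$
At all other points $H$ coincides with its convex minorant $|\xi|$. So on the line $H$ is continuous and has a local supporting affine function at every point. Hence it is convex, and (A1), (A2) hold.

The set $F(y)$ contains the point $(0,a(y')-1)$. It lies in the half-space of points $(v,w-1)$ with $w\le a(y')+\langle y',v\rangle$. For small $y$ this gives
$$
\frac{1-a(y')}{\sqrt{1+|y'|^2}}\le\dist(0,F(y))\le1-a(y').
$$
Therefore, at the trajectory $x\equiv0$ and for a constant direction $g\equiv d$,
\begin{equation}\label{exp}
\varphi(\alpha g)=\varphi(0)-Ta(\alpha d')+O(\alpha^2).
\end{equation}

\begin{example}
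Let $k=1$ and $a(y_1)=\epsilon|y_1|(2+\sin\ln|y_1|)$. Conditions (\ref{small}) hold for small $\epsilon>0$. By (\ref{exp}), $\varphi'(0;e_1)$ does not exist. So the assumption of directional differentiability in Theorem \ref{th:planar} cannot be dropped, even for an autonomous planar inclusion.
\end{example}

\begin{example}
Let $k=2$ and $a(y')=\epsilon(y_1^4-y_1^2y_2^2+y_2^4)^{1/4}$. By homogeneity, conditions (\ref{small}) hold for small $\epsilon>0$, and mapping (\ref{lens}) is semialgebraic. By (\ref{exp}), $\varphi'(0;d)=-Ta(d')$ for constant directions $d$. But
$$
a(1,\pm\tfrac12)=\epsilon(13/16)^{1/4}<a(1,0),
$$
so $\varphi'(0;\cdot)$ is not concave, and $\varphi$ is not superdifferentiable at zero. Thus Lemma \ref{lem:planar} and Theorem \ref{th:planar} do not extend to three-dimensional blocks.
\end{example}

\begin{corollary}\label{cor:dim}
Fix the dimensions $n_1,\dots,n_r$.
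\begin{itemize}
\item[a)] The functional $\varphi$ is superdifferentiable on $X$ for all $F$ satisfying (A1), (A2) if and only if $\max_in_i=1$.
\item[b)] The functional $\varphi$ is superdifferentiable on $X$ for all $F$ that satisfy (A1), (A2) and are semialgebraic in the phase variables if and only if $\max_in_i\le2$.
\end{itemize}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{th:main} with Proposition \ref{prop:round}, and from Theorem \ref{th:planar}. For necessity, place the mapping of Example 1 or Example 2, respectively, in the largest block. Put all the remaining components of the right-hand side equal to zero.
\end{proof}

\end{document}
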